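\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{convention}{Convention}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Local, and Conditionally Global, Asymptotic Optimality of Whittle's Index Policy for the Truncated Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central entity schedules $\alpha N$ out of $N$ users in order to minimize their average truncated age of information. The users form finitely many classes, with success probabilities in $(0,1)$. Maatouk, Kriouile, Assaad and Ephremides showed that Whittle's index policy is optimal as $N\to\infty$ when the system starts near a particular state and, under a recurrence assumption, when it starts anywhere. We give a short, self-contained proof of both statements. One inequality for scalar sequences replaces their spectral analysis. It also covers the boundary case in which the fluid limit cannot be linearized. If two classes share an index value at the scheduling threshold, a case the original analysis does not treat, we break that tie by a fixed order of the classes.
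\end{abstract}

\section{Introduction}
Monitoring and control applications act on the latest update they hold, so their performance depends on how old that update is. The Age of Information (\textbf{AoI}) \cite{kaul} measures this. A basic scheduling problem arises when $N$ users report over unreliable channels and only some of them may transmit in each slot. Kadota \emph{et al.} \cite{kadota} proposed Whittle's index policy \cite{whittle} for problems of this kind.

Maatouk, Kriouile, Assaad and Ephremides \cite{source} studied this policy with $K$ classes of users, ages truncated at $L$, and a fixed scheduled proportion $\alpha$. Their main result is that it attains the lower bound given by a relaxed problem as $N\to\infty$. This holds locally \cite[Lemma~2]{source} and, under a recurrence assumption, globally \cite[Lemma~3]{source}. Their proof follows the plan of Ouyang, Eryilmaz and Shroff \cite{ouyang}. It solves the relaxed problem through a Bellman equation and indexability, linearizes the fluid limit, computes the characteristic polynomial of a matrix of order $K(L-1)$, and locates its roots. The global part then uses an analysis of the stationary law taken from \cite{ouyang}.

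Kriouile, Assaad and Maatouk \cite{kam} later dispensed with recurrence for untruncated ages, but only for two classes and under a condition on $\alpha$. The general theorems on index policies \cite{weber,verloop,gast} assume that the fluid limit has a global attractor, so they leave stability to be proved. Other works reach asymptotic optimality with different policies \cite{hong,jiang}.

We reprove both parts of the result of \cite{source}, for any $K$, $L$, $\alpha$ and success probabilities in $(0,1)$, without using any of its lemmas. The proof has three steps:
\begin{itemize}
\item We describe the system by cumulative proportions, whose dynamics fit on one line. The relaxed problem becomes a fractional knapsack problem whose unit values are the indices.
\item We follow only the $K$ scheduled proportions, which determine the state after $L$ slots. One scalar inequality shows that they converge near the optimum. It applies equally when the optimum lies on the border between two affine pieces of the dynamics, which the linearization in \cite{source} does not cover.
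\item We derive both optimality statements from a single finite-time estimate. The global one still needs the recurrence assumption, but for one radius only, and no stationary law is analyzed.
\end{itemize}
Ties between classes at the scheduling threshold are not analyzed in \cite{source}. We allow them when they are broken by a fixed order of the classes (Convention~\ref{conv:ties}).

Several ingredients are borrowed. The idea of expressing the idle users through past scheduled proportions, and of watching the extreme values of those proportions, appears for two classes in \cite{kam}. The differencing in Lemma~\ref{lem:scalar} is the device behind the Enestr\"om--Kakeya theorem, and it is followed by a Doeblin-type contraction. The link between priority policies and a linear program is developed in \cite{verloop}. Lemma~\ref{lem:track} is a standard mean-field estimate (compare \cite{ouyang,gast}).

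Section II gives the model and Section III solves the relaxed problem. Sections IV and V treat local and global optimality, and Section VI concludes. The appendices contain all the proofs.

\section{System Model}
\subsection{Network description}
There are $N$ users. Class $k\in\{1,\ldots,K\}$ contains $\gamma_kN$ of them, where $\gamma_k>0$ and $\sum_k\gamma_k=1$. In each slot at most $\alpha N$ users are scheduled, where $0<\alpha<1$. A scheduled user of class $k$ succeeds with probability $p_k\in(0,1)$, independently of everything else. We write $q_k=1-p_k$ and $q=\min_kq_k$. Throughout, $N$ runs through any increasing sequence for which $\alpha N$ and all $\gamma_kN$ are integers.

\subsection{Age metric and system state}
Ages lie in $\{1,\ldots,L\}$, and we take $L\geq2$ since $L=1$ is trivial. An age $S$ becomes $1$ after a success and $\min(S+1,L)$ otherwise.

The \emph{mass} of a set of users is its size divided by $N$. For $1\leq i\leq L-1$, let $X_i^k(t)$ be the mass of class-$k$ users of age \emph{at most} $i$ at time $t$. The state $X(t)$ lies in
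\[
\mathcal X=\{x:\ 0\leq x_1^k\leq\cdots\leq x_{L-1}^k\leq\gamma_k\text{ for all }k\},
\]
and we set $x_0^k=0$. The average age per user in state $x$ is
\[
v(x)=L-\sum_{k=1}^K\sum_{i=1}^{L-1}x_i^k .
\]
We use the maximum norm, so $\mathcal X$ has diameter at most $1$ and $v$ is $KL$-Lipschitz. The state vector of \cite{source} is the image of $X(t)$ under an affine bijection, so the two descriptions have the same neighborhoods.

\subsection{Problem formulation}
The goal is to minimize
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[v(X(t))]
\]
over causal policies. In the Relaxed Problem (\textbf{RP}), only the long-run average of the expected scheduled mass has to be at most $\alpha$. Its value $C^{RP}$ is a lower bound for the original problem. A policy whose cost tends to $C^{RP}$ is therefore asymptotically optimal.

\section{Whittle's Index and the Relaxed Problem}
\subsection{The index policy}
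The policy of \cite{source} gives a user of class $k$ and age $i$ the index
\[
W_i^k=\frac{i(i-1)p_k}{2}+i\big(1-q_k^{L-i}\big)
\]
and schedules the $\alpha N$ users of highest index. We take this as the definition of the policy. Since $W_{i+1}^k-W_i^k=(1+ip_k)(1-q_k^{L-i-1})$, we have
\[
0<W_1^k<\cdots<W_{L-1}^k=W_L^k .
\]

For $1\leq n\leq L-1$, the \emph{group} $(k,n)$ consists of the class-$k$ users of age $n$, with those of age $L$ included in $(k,L-1)$. The groups $(k,j)$ with $j>n$ have total mass
\[
y_n^k(x)=\gamma_k-x_n^k\quad(0\leq n\leq L-2),\qquad y_{L-1}^k(x)=0 .
\]
We \emph{rank} the groups by decreasing index, and by class number when indices are equal. Given $x\in\mathcal X$, schedule a total mass $\alpha$ in rank order, and let $a_k(x)$ be the part that belongs to class $k$. The map $x\mapsto a(x)$ is continuous and piecewise affine, hence Lipschitz.

\subsection{Structural results}
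A user has age at most $i\leq L-1$ in the next slot in two cases: its age is now below $i$, or its age is at least $i$ and it transmits successfully. Hence, given the past and a decision that schedules mass $a$ in class $k$,
\begin{equation}
\E[X_i^k(t+1)\mid\text{past, decision}]\leq\varphi_k\big(X_{i-1}^k(t),a\big),
\label{eq:step}
\end{equation}
where
\[
\varphi_k(u,a)=u+p_k\min(a,\gamma_k-u).
\]
Equality holds under the index policy, which serves the older groups of a class first. The function $\varphi_k$ is concave, and it is nondecreasing and $1$-Lipschitz in each argument. The \emph{fluid limit} is the iteration of the Lipschitz map $\Phi:\mathcal X\to\mathcal X$ given by
\begin{equation}
\Phi(x)_i^k=\varphi_k\big(x_{i-1}^k,a_k(x)\big).
\label{eq:fluid}
\end{equation}

If class $k$ receives a constant mass $a\in[0,\gamma_k]$, its steady profile $\xi^k(a)$ is given by
\[
\xi_0^k(a)=0,\qquad \xi_i^k(a)=\varphi_k\big(\xi_{i-1}^k(a),a\big).
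\]
Put $G_k(a)=\sum_{i=1}^{L-1}\xi_i^k(a)$ and
\[
\beta_n^k=\frac{\gamma_k}{1+np_k}\quad(0\leq n\leq L-2),\qquad\beta_{L-1}^k=0 .
\]

\begin{lemma}\label{lem:profile}
(i) For $0\leq n\leq L-1$, the numbers $a-y_n^k(\xi^k(a))$ and $a-\beta_n^k$ have the same sign.
(ii) For $1\leq n\leq L-1$, the function $G_k$ is affine on $[\beta_n^k,\beta_{n-1}^k]$, with slope $W_n^k$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:profile}.
\end{IEEEproof}

\subsection{Optimal solution of the relaxed problem}
Give the group $(k,n)$ the capacity $\beta_{n-1}^k-\beta_n^k$. These capacities are positive and add up to $1$. Fill them in rank order with a total amount $\alpha$. Let $a_k^*$ be the amount that class $k$ receives, and put
\[
x^*=\big(\xi^1(a_1^*),\ldots,\xi^K(a_K^*)\big).
\]
Call a group \emph{active} if it is filled to capacity, \emph{passive} if it receives nothing, and \emph{mixed} otherwise.

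Let $g^+$ be the last group that is not passive, and let $h$ be its class. Let $g^-$ be the first group that is not active, and let $m$ be its class. Either $g^+=g^-$ is the only mixed group, or no group is mixed and $g^-$ immediately follows $g^+$. As in \cite{gast}, we call the second case \emph{singular}.

Let $U\subseteq\mathcal X$ be the relatively open set of states in which
\begin{itemize}
\item the groups ranked before $g^+$ have total mass less than $\alpha$;
\item the groups up to and including $g^-$ have total mass more than $\alpha$.
\end{itemize}
Thus, on $U$, the budget runs out in $g^+$ or in $g^-$.

\begin{proposition}\label{prop:rp}
We have $a(x^*)=a^*$, $\Phi(x^*)=x^*$, $x^*\in U$ and $C^{RP}=v(x^*)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:rp}.
\end{IEEEproof}

\begin{remark}
The profile $\xi^k(\beta_n^k)$ is stationary for the rule that schedules the ages above $n$ (no age, if $n=L-1$), and $\xi^k$ is affine between consecutive points $\beta_n^k$. So $x^*$ is the mixture of threshold distributions called $\boldsymbol z^*$ in \cite{source}. The singular case corresponds to $\theta^*\in\{0,1\}$ there.
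\end{remark}

It remains to specify how the policy breaks ties.

\begin{convention}\label{conv:ties}
Ties are broken by any fixed, possibly randomized, rule based on the current ages, with one restriction. Groups of different classes that share the index of $g^+$, or that of $g^-$, are served in rank order.
\end{convention}

Under this convention, the policy schedules the masses $a_k(X(t))$ whenever $X(t)\in U$. The classes may be numbered in any order. If no two classes share an index value, as the selection probabilities in \cite[Sec.~IV-C]{source} presuppose, the law of the process $X$ does not depend on the tie-breaking rule, and the convention restricts nothing.

\section{Local Optimality}
\subsection{Fluid limit}
Let $x(t)=\Phi^t(x(0))$, and consider the deviations
\[
d_k(t)=a_k(x(t))-a_k^*,\qquad\text{for which}\quad\sum_kd_k(t)=0 .
\]
By \eqref{eq:fluid}, the error in $x_i^k(t)$ relative to $x^*$ is at most the error in $x_{i-1}^k(t-1)$ plus $|d_k(t-1)|$. Since $x_0^k=0$, this gives
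\begin{equation}
\|x(t)-x^*\|\leq\max_k\sum_{j=1}^{L}|d_k(t-j)|\qquad(t\geq L).
\label{eq:memory}
\end{equation}
It is therefore enough to control $d_k$ for $k\neq m$.

Let $n_k$ be the number of groups of class $k$ that are not active. Put $\ell_k=n_k$ if $n_k\leq L-2$, and $\ell_k=0$ if $n_k=L-1$. For a real sequence $d$, define
\[
R_kd(t)=d(t)+p_k\sum_{j=1}^{\ell_k}d(t-j).
\]

\begin{lemma}\label{lem:relations}
Let $t\geq L$ and $x(t-L),\ldots,x(t)\in U$. Then $R_kd_k(t)=0$ for $k\notin\{h,m\}$. If $h\neq m$, then also
\[
\big|\max\{R_hd_h(t),R_md_h(t)\}\big|\leq|R_me(t)|,
\]
where $e=\sum_{k\notin\{h,m\}}d_k$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:relations}.
\end{IEEEproof}

Subtracting two consecutive equations $R_kd=0$ gives $d(t+1)=q_kd(t)+p_kd(t-\ell_k)$. So $d$ evolves by averaging, while $R_kd=0$ prevents it from keeping a strict sign. These two facts force it to shrink. The next lemma, which replaces the spectral analysis, shows that the same reasoning applies to a maximum of two such expressions.

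\begin{lemma}\label{lem:scalar}
Let $k,k'$ be classes, possibly equal, and let $d$ be a real sequence such that
\begin{align*}
|d(s)|&\leq B&&(t-2L\leq s<t),\\
\big|\max\{R_kd(s),R_{k'}d(s)\}\big|&\leq\eta&&(t-L\leq s\leq t).
\end{align*}
Then $|d(t)|\leq(1-q^L)B+2L\eta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:scalar}.
\end{IEEEproof}

\subsection{Local optimality results}
Write $\Omega_\epsilon=\{x\in\mathcal X:\|x-x^*\|\leq\epsilon\}$. Fix $r>0$ with $\Omega_{2r}\subseteq U$, and define $\rho\in(0,1)$ by $\rho^{2L}=1-q^L/2$.

\begin{proposition}\label{prop:stable}
There is $\delta>0$ such that $\|\Phi^t(x)-x^*\|\leq r\rho^t$ for all $x\in\Omega_\delta$ and $t\geq0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

\begin{remark}
Outside the singular case we have $h=m$, and Lemma~\ref{lem:scalar} is needed only with $k=k'$ and $\eta=0$. The map $\Phi$ is then affine on $U$, and its linear part is similar to the matrix $Q$ of \cite{source}. Proposition~\ref{prop:stable} thus also shows that this matrix has spectral radius less than $1$, as stated in \cite[Theorem~3]{source}.
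\end{remark}

From now on $\delta$ is the radius in Proposition~\ref{prop:stable}, and $X(t)$ is the state under the index policy with Convention~\ref{conv:ties}.

\begin{lemma}\label{lem:track}
There are constants $C_0\leq C_1\leq\cdots$, independent of $N$ and of the initial ages, such that $X(0)=x\in\Omega_\delta$ implies
\[
\E\|X(t)-\Phi^t(x)\|\leq C_t/\sqrt N\qquad(t\geq0).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

\begin{theorem}[Local Optimality]\label{thm:local}
Under the index policy with Convention~\ref{conv:ties}, suppose that $X(0)=x\in\Omega_\delta$, or more generally that $X(0)\in\Omega_\delta$ tends to $x$ as $N\to\infty$. Then
\[
\lim_{T\to\infty}\lim_{N\to\infty}\frac1T\sum_{t=0}^{T-1}\E[v(X(t))]=C^{RP}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:theorems}.
\end{IEEEproof}

\section{Global Optimality}
To pass to arbitrary initial states, we use the recurrence assumption of \cite{source}. Let $\Gamma_\epsilon=\min\{t\geq0:X(t)\in\Omega_\epsilon\}$.

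\begin{assumption}\label{ass:rec}
For each $\epsilon>0$ there is $M_\epsilon<\infty$ such that $\E[\Gamma_\epsilon]\leq M_\epsilon$ for all sufficiently large $N$ and all initial ages.
\end{assumption}

For fixed $N$ the ages form a finite Markov chain, so the long-run average age exists.

\begin{theorem}[Global Optimality]\label{thm:global}
Under the index policy with Convention~\ref{conv:ties}, suppose that Assumption~\ref{ass:rec} holds, if only for $\epsilon=\delta$. Then, uniformly in the initial ages,
\[
\lim_{N\to\infty}\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[v(X(t))]=C^{RP}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:theorems}.
\end{IEEEproof}

\section{Conclusion}
We have reproved the local optimality result of \cite{source} and, under the same recurrence assumption, the global one. Near the optimum, the scheduled proportions evolve by averaging, one class takes what is left of the budget, and the state remembers only the last $L$ slots. The argument is local, and it does not decide whether Assumption~\ref{ass:rec} always holds.

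\begin{thebibliography}{11}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, 2018.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{source} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.
\bibitem{ouyang} W. Ouyang, A. Eryilmaz, and N. B. Shroff, ``Downlink scheduling over Markovian fading channels,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016.
\bibitem{kam} S. Kriouile, M. Assaad, and A. Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.
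\bibitem{weber} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, 1990.
\bibitem{verloop} I. M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol.~26, 2016.
\bibitem{gast} N. Gast, B. Gaujal, and C. Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064, 2020.
\bibitem{hong} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.
\bibitem{jiang} Z. Jiang, ``Analyzing age of information in multiaccess networks by fluid limits,'' arXiv:2012.13663, 2020.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
We drop the class index. Let $1\leq n\leq L-1$ and $a\leq\beta_{n-1}$. Then $a\leq\gamma-(i-1)pa$ for $i\leq n$, so by induction
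\[
\xi_i(a)=ipa\qquad(i\leq n).
\]
In particular, for $0\leq n\leq L-2$, the strictly increasing function $a\mapsto a+\xi_n(a)-\gamma$ vanishes at $\beta_n$. This proves (i), the case $n=L-1$ being trivial.

Now let $a\in[\beta_n,\beta_{n-1}]$ and $n<i\leq L-1$. By (i), $a\geq\gamma-\xi_n\geq\gamma-\xi_{i-1}$. Hence
\[
\gamma-\xi_i=(1-p)(\gamma-\xi_{i-1})=(1-p)^{i-n}(\gamma-npa).
\]
The slope of $G$ on this interval is therefore
\[
p\sum_{i=1}^{n-1}i+np\sum_{i=n}^{L-1}(1-p)^{i-n}=W_n .
\]

\section{Proof of Proposition~\ref{prop:rp}}\label{app:rp}
\emph{Fixed point.} The groups of a class are filled in the order $n=L-1,\ldots,1$. So $a_k^*\geq\beta_{n-1}^k$ if $(k,n)$ is active, and $a_k^*\leq\beta_n^k$ if it is passive. In state $x^*$, schedule the oldest mass $a_k^*$ of each class $k$. By Lemma~\ref{lem:profile}(i), this schedules all of each active group and none of any passive group. It is thus the schedule in rank order, which gives $a(x^*)=a^*$ and $\Phi(x^*)=x^*$.

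For $g^+=(h,n)$ we have $\beta_n^h<a_h^*\leq\beta_{n-1}^h$, so by Lemma~\ref{lem:profile}(i) a positive mass of $g^+$ is scheduled. For $g^-=(m,n')$ we have $\beta_{n'}^m\leq a_m^*<\beta_{n'-1}^m$, so a positive mass of $g^-$ stays idle. Hence $x^*\in U$.

\emph{Lower bound.} Take any policy that is feasible for the RP. Along a subsequence of horizons, the time averages of the expected state and of the expected scheduled masses converge to some $\bar x$ and $\bar a$, with $\sum_k\bar a_k\leq\alpha$. By \eqref{eq:step} and Jensen's inequality, $\bar x_i^k\leq\varphi_k(\bar x_{i-1}^k,\bar a_k)$. By induction on $i$, $\bar x_i^k\leq\xi_i^k(\bar a_k)$. The cost is therefore at least
\[
v(\bar x)\geq L-\sum_kG_k(\bar a_k)\geq L-\sum_kG_k(a_k^*)=v(x^*).
\]
The second inequality holds because, by Lemma~\ref{lem:profile}(ii), all slopes are positive and $a^*$ spends the whole budget on the intervals of largest slope.

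\emph{Attainment.} Schedule each user independently, with probability equal to the fraction of its group that is scheduled at $x^*$ (zero if that group has no mass). The age of a class-$k$ user is then a Markov chain. Since $\Phi(x^*)=x^*$, it has an invariant law with distribution function $\xi^k(a_k^*)/\gamma_k$. This law is unique, because age $L$ can be reached from every age. The policy therefore has long-run scheduled mass $\alpha$ and cost $v(x^*)$.

\section{Proof of Lemma~\ref{lem:relations}}\label{app:relations}
On $U$, only the active groups and $g^-=(m,n_m)$ can be scheduled. So every scheduled user of class $k$ has age at least $n_k$, and for $t-L\leq s\leq t$ equation \eqref{eq:fluid} reads
\[
x_i^k(s+1)=x_{i-1}^k(s)+p_ka_k(x(s))\qquad(1\leq i\leq n_k).
\]
Hence $x_{n_k}^k(t)=p_k\sum_{j=1}^{n_k}a_k(x(t-j))$. If class $k$ has no mixed group, then $a_k^*=\beta_{n_k}^k$, and we obtain
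\begin{equation}
R_kd_k(t)=a_k(x(t))-y_{n_k}^k(x(t)).
\label{eq:excess}
\end{equation}
For $n_k\leq L-2$ this uses $(1+n_kp_k)a_k^*=\gamma_k$. For $n_k=L-1$ both sides equal $a_k(x(t))$.

The right side of \eqref{eq:excess} is the scheduled mass of class $k$ minus the mass of its active groups. It vanishes for $k\notin\{h,m\}$, since the budget runs out in $g^+$ or $g^-$.

If $h\neq m$, no group is mixed, so \eqref{eq:excess} applies to $h$ and $m$ too. When the budget runs out in $g^+$, we have $R_hd_h(t)\leq0=R_md_m(t)$. When it runs out in $g^-$, we have $R_hd_h(t)=0\leq R_md_m(t)$. In both cases
\[
\max\{R_hd_h(t),-R_md_m(t)\}=0 .
\]
Substituting $-d_m=d_h+e$ gives the claim.

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Choose $\sigma=\pm1$ with $\sigma d(t)=|d(t)|$, and put $u(s)=B-\sigma d(s)$. Let $t-L\leq s<t$, so that $u(s)\geq0$. For $c\in\{k,k'\}$,
\[
R_cd(s+1)-R_cd(s)=d(s+1)-q_cd(s)-p_cd(s-\ell_c).
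\]
This difference is at most $2\eta$ if $c$ attains the maximum at time $s$. It is at least $-2\eta$ if $c$ attains the maximum at time $s+1$. So for one of these two choices of $c$,
\[
\sigma d(s+1)\leq q_c\,\sigma d(s)+p_cB+2\eta ,
\]
and therefore
\begin{equation}
u(s+1)\geq q\,u(s)-2\eta .
\label{eq:gap}
\end{equation}
Moreover, some $s_0$ with $t-L<s_0\leq t$ satisfies $\sigma d(s_0)\leq\eta$. Otherwise both $\sigma R_kd(t)$ and $\sigma R_{k'}d(t)$ would exceed $\eta$, contrary to the hypothesis. Iterating \eqref{eq:gap} from $u(s_0)\geq B-\eta$ gives
\[
u(t)\geq q^{t-s_0}(B-\eta)-2(t-s_0)\eta\geq q^LB-2L\eta .
\]
Since $u(t)=B-|d(t)|$, this is the claim.

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
Put $\varepsilon=r\rho^L/(KL)$ and $\kappa=q^L/(4KL^2)$. We show by induction on $t$ that
\begin{align}
\|x(t)-x^*\|&\leq r\rho^t,\label{eq:i1}\\
|d_k(t)|&\leq\kappa\varepsilon\rho^t\quad\text{for }k\notin\{h,m\},\label{eq:i2}\\
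|d_h(t)|&\leq\varepsilon\rho^t\quad\text{if }h\neq m.\label{eq:i3}
\end{align}
The maps $\Phi$ and $a$ are continuous, with $\Phi(x^*)=x^*$ and $a(x^*)=a^*$. We can thus choose $\delta$ so that these bounds hold for all $t<2L$ and $x(0)\in\Omega_\delta$.

Let $t\geq2L$, and assume the bounds at all earlier times. Since $\sum_kd_k=0$, they give $|d_k(s)|\leq K\varepsilon\rho^s$ for all $k$ and $s<t$. Then \eqref{eq:memory} yields \eqref{eq:i1}. So $x(0),\ldots,x(t)\in U$, and Lemma~\ref{lem:relations} applies at the times $t-L,\ldots,t$.

Put $B=\varepsilon\rho^{t-2L}$. For $k\notin\{h,m\}$, apply Lemma~\ref{lem:scalar} with $k'=k$, bound $\kappa B$ and $\eta=0$. It gives $|d_k(t)|\leq(1-q^L)\kappa B\leq\kappa\varepsilon\rho^t$, which is \eqref{eq:i2}.

It follows that $|R_me(s)|\leq KL\kappa B$ for $t-L\leq s\leq t$. If $h\neq m$, apply Lemma~\ref{lem:scalar} to $d_h$, with the classes $h,m$ and $\eta=KL\kappa B$. It gives
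\[
|d_h(t)|\leq(1-q^L+2KL^2\kappa)B=\rho^{2L}B=\varepsilon\rho^t,
\]
which is \eqref{eq:i3}.

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Let $\Lambda\geq1/r$ be a Lipschitz constant of $\Phi$, and put $\Delta_t=\|X(t)-\Phi^t(x)\|$. If $\Delta_t>r$, then $\Delta_{t+1}\leq1\leq\Lambda\Delta_t$.

If $\Delta_t\leq r$, then $X(t)\in\Omega_{2r}\subseteq U$ by Proposition~\ref{prop:stable}. Given the past and the decision, $X(t+1)$ then has mean $\Phi(X(t))$, by the equality case of \eqref{eq:step}. Each coordinate of $NX(t+1)$ is a constant plus a binomial variable with at most $N$ trials, so it has variance at most $N$. The conditional expectation of $\|X(t+1)-\Phi(X(t))\|$ is thus at most $KL/\sqrt N$.

Together, the two cases give
\[
\E[\Delta_{t+1}]\leq\Lambda\,\E[\Delta_t]+KL/\sqrt N .
\]
Since $\Delta_0=0$, we can take $C_t=KL\sum_{j=0}^{t-1}\Lambda^j$.

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:global}}\label{app:theorems}
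\emph{Local optimality.} For each $t$, Lemma~\ref{lem:track} and the continuity of $\Phi$ give $\E[v(X(t))]\to v(\Phi^t(x))$ as $N\to\infty$. By Propositions~\ref{prop:rp} and~\ref{prop:stable}, $v(\Phi^t(x))\to C^{RP}$ as $t\to\infty$. The time averages have the same limit.

\emph{Global optimality.} Fix an integer $\tau\geq1$, and let $N$ be large enough for Assumption~\ref{ass:rec}. Markov's inequality gives $\Pr(\Gamma_\delta>\tau)\leq M_\delta/\tau$. On the event $\Gamma_\delta=s\leq\tau$, restart the chain at time $s$, and apply Lemma~\ref{lem:track} and Proposition~\ref{prop:stable} with $t=2\tau-s\in[\tau,2\tau]$. This yields
\[
\E\|X(2\tau)-x^*\|\leq\frac{M_\delta}{\tau}+r\rho^{\tau}+\frac{C_{2\tau}}{\sqrt N}.
\]
The bound holds for all initial ages. By the Markov property at time $t-2\tau$, it therefore holds for $\E\|X(t)-x^*\|$ at every $t\geq2\tau$. Hence the long-run average age differs from $v(x^*)=C^{RP}$ by at most
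\[
KL\Big(\frac{M_\delta}{\tau}+r\rho^{\tau}+\frac{C_{2\tau}}{\sqrt N}\Big).
\]
Letting $N\to\infty$ and then $\tau\to\infty$ completes the proof.

\end{document}
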